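# Equilibrium Selection by the Vanishing Weights of Multi-Step Minimax Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step minimax Q-learning adds look-ahead terms to the usual target, with weights $\theta_n\to0$. These terms leave no trace in the limiting Q-values. We show that they decide whether the learned play converges, and to which equilibrium. For harmonic step sizes with a sufficiently large constant, and any real sequence $\theta_n\to0$, we obtain a necessary and sufficient condition. The play converges in every game satisfying a mild nondegeneracy condition, for almost every behaviour policy and choice of look-ahead coefficients, if and only if the Cesàro means $\bar\theta_n$ are regularly varying in modulus and $\sum_n n^{-1}e^{-\varepsilon n\bar\theta_n^2}<\infty$ for all $\varepsilon>0$. The selected equilibrium solves an explicit secondary game, whose discount factor depends on the decay exponent of the weights.

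## I. Introduction

L. S. Shapley [1] proved that a finite discounted two-player zero-sum Markov game (TZMG) has a value and optimal stationary strategies. M. L. Littman [2] introduced minimax Q-learning to find them from samples, and M. L. Littman and C. Szepesvári [3] proved that its Q-values converge. The players, however, act on the strategies computed from the Q-values, and M. Bowling and M. Veloso [4] list convergence to a stationary policy among the basic requirements on a learner. When there are several optimal strategies, convergence of the Q-values only shows that the learned strategies approach the optimal set. They may move within it forever.

The recent fine asymptotics of Q-learning by X. Liu [5] and S. Wang [6] are developed for a unique optimal policy. Ties are allowed by Y. Zhang et al. [7] and by Y. Zhang and Q. Xie [8], who describe the steady state at a constant step size through the directional derivative of the Bellman operator. We use the same derivative. Equilibrium selection is usually obtained from a mechanism designed for it, such as the annealed exploration of S. Leonardos et al. [9] or the perturbed learning rules of R. Zhang et al. [10]. Breaking ties by a vanishing perturbation is an old idea, found in the work of A. F. Veinott [11] and R. Selten [12].

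Extending their two-step method [13], Shreyas S R and A. Vijesh [14] proposed multi-step minimax Q-learning (MMQL). It adds the targets of the next $k-1$ transitions, multiplied by vanishing weights. They proved that the Q-values have the same limit as in the single-step method. This manuscript asks whether the weights have a lasting effect on the play, and exactly which weights make the play converge. To our knowledge, neither question has been studied, even for one player. Our contributions are the following.

- We identify the equilibrium that MMQL selects. If the step size is asymptotically $c$ divided by the number of visits, and the Cesàro means of the weights decay with exponent $\sigma$, then the learned strategies solve a secondary game with discount factor $\alpha c/(c-\sigma)$ (Theorem IV.5).
- We characterize the weights that make the play converge, among all real null sequences and with no assumption of sign, monotonicity or summability (Theorem IV.7).
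- We show that two four-state games detect every failure of the criterion. In particular, some decreasing weights far above the noise level make the play oscillate forever.

Regular variation is therefore forced by the convergence of the play. That part of the argument is in the spirit of the Mercerian theorems of Drasin and Shea [15, Ch. 5], although our proof is direct.

Section II collects notation and known results. Section III describes the algorithm and the secondary game. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Background

Let $(S,A,B,p,r,\alpha)$ be a finite TZMG with $0<\alpha<1$, in which player 1 maximizes. Put $\mathcal X=S\times A\times B$ and $(Pv)(x)=\sum_jp(j|x)v(j)$ for $v\in\mathbb R^S$. For $Q\in\mathbb R^{\mathcal X}$, let $Q(s)$ be the matrix $Q(s,\cdot,\cdot)$ and $val[Q(s)]$ its value. All norms are max-norms. The optimal values satisfy
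$$Q^*=r+\alpha PV^*,\qquad V^*(s)=val[Q^*(s)].$$
A state is **flat** if all entries of $Q^*(s)$ are equal. The **play** of a stationary strategy pair consists of the transition matrix and the expected one-step rewards that it induces on $S$.

Let $O_1(s)$ and $O_2(s)$ be the polytopes of optimal mixed actions in $Q^*(s)$, and define
$$val_s^*[G]=\max_{y_1\in O_1(s)}\ \min_{y_2\in O_2(s)}y_1^TGy_2,\qquad (val^*z)(s)=val_s^*[z(s)].$$
Both $val$ and $val_s^*$ are nonexpansive and positively homogeneous, and they commute with the addition of constants. The next lemma goes back to H. D. Mills [16].

**Lemma II.1.** Let $0<t_n\to0$ and $G_n\to G$, and let $(\pi_{1,n},\pi_{2,n})$ be optimal in $Q^*(s)+t_nG_n$. Then
$$\big(val[Q^*(s)+t_nG_n]-V^*(s)\big)/t_n\to val_s^*[G],$$
and every limit point of $(\pi_{1,n},\pi_{2,n})$ is a saddle point of $G$ on $O_1(s)\times O_2(s)$. In particular, $val[Q^*(s)+G]=V^*(s)+val^*_s[G]+o(\|G\|)$ as $G\to0$.

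*Proof.* Along a subsequence, let the quotient tend to $\delta$ and the pair to $(\pi_1,\pi_2)$. This pair lies in $O_1(s)\times O_2(s)$. For $y_2\in O_2(s)$,
$$val[Q^*(s)+t_nG_n]\le\pi_{1,n}^T(Q^*(s)+t_nG_n)y_2\le V^*(s)+t_n\pi_{1,n}^TG_ny_2 .$$
With the symmetric inequality, this gives $y_1^TG\pi_2\le\delta\le\pi_1^TGy_2$ on $O_1(s)\times O_2(s)$. The first two claims follow, and the last follows by compactness of the unit sphere. ∎

**Lemma II.2** (S. Singh et al. [17, Lemma 1]). On a finite set, let $\Psi_{n+1}(x)=(1-\beta_n(x))\Psi_n(x)+\beta_n(x)F_n(x)$, where $\Psi_n$, $\beta_n$ and $F_{n-1}$ are adapted to a filtration $\mathcal F_n$. Suppose that, with probability one (w.p.1):

1. $\beta_n(x)\in[0,1]$, $\sum_n\beta_n(x)=\infty$ and $\sum_n\beta_n(x)^2<\infty$;
2. $\|E[F_n|\mathcal F_n]\|\le\alpha'\|\Psi_n\|+o(1)$ for a constant $\alpha'<1$;
3. $Var[F_n(x)|\mathcal F_n]\le K(1+\|\Psi_n\|)^2$ for a constant $K$.

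Then $\Psi_n\to0$ w.p.1.

An eventually positive measurable function $f$ is *regularly varying of index* $-\sigma$ if $f(vt)/f(t)\to v^{-\sigma}$ as $t\to\infty$, for every $v>0$. The convergence is then locally uniform in $v$ [15]. A sequence $f_n$ is regularly varying if $f_{\lfloor t\rfloor}$ is. For $\tau>0$ put
$$M_\tau f(t)=\int_0^1v^{\tau-1}f(tv)\,dv=t^{-\tau}\int_0^tv^{\tau-1}f(v)\,dv .$$
These positive operators commute. For bounded $f$, differentiation and integration by parts give
$$t(M_\tau f)'=f-\tau M_\tau f\ \text{ a.e.},\qquad M_\tau f=M_{\tau'}f+(\tau'-\tau)M_\tau M_{\tau'}f. \tag{1}$$

**Lemma II.3** (Karamata [15, §1.5]). If $f$ is bounded and regularly varying of index $-\sigma$, and $\tau>\sigma$, then $M_\tau f\sim f/(\tau-\sigma)$.

**Lemma II.4.** There are absolute constants $c_1,c_2>0$ with the following property. If $\epsilon_l$ are independent fair signs, $a_l\ge1$ and $y\in\mathbb R$, then
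$$\Pr\Big(\Big|y+\sum_{l=1}^ma_l\epsilon_l\Big|>t\Big)\ge c_1e^{-c_2t^2/m},\qquad 0\le t\le m/8 .$$

For $y=0$ and $a_l=1$, this is the standard binomial lower bound from Stirling's formula. Symmetry removes $y$, and the contraction principle [18, Theorem 4.4] removes the $a_l$, each at the cost of a factor 2.

## III. The Algorithm and Its Secondary Game

Fix $k\ge2$. A pair $\mu=(\mu_1,\mu_2)$ of stationary behaviour strategies generates one trajectory, which is cut into blocks
$$\omega_n=(x_n^0,\dots,x_n^{k-1},s_n^k),\qquad x_n^i=(s_n^i,a_n^i,b_n^i),\qquad s_{n+1}^0=s_n^k .$$
Write $x_n=x_n^0$, and let $N_n(x)$ be the number of $m\le n$ with $x_m=x$. Starting from any $Q_1$, MMQL performs the update
$$Q_{n+1}(x)=(1-\beta_n(x))Q_n(x)+\beta_n(x)\Big(T_n^0+\theta_n\sum_{i=1}^{k-1}\lambda_i\alpha^iT_n^i\Big), \tag{2}$$
where
$$T_n^i=r(x_n^i)+\alpha\,val[Q_n(s_n^{i+1})],\qquad \beta_n(x)=\frac{c\,\mathbf 1\{x_n=x\}}{N_n(x)+n_0}.$$
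This is the rule of [14] with weights $\theta_n^i=\lambda_i\theta_n$, where $\lambda\in\mathbb R^{k-1}$. The learned pair $\pi_n(s)$ is any optimal pair of $Q_n(s)$, with ties resolved arbitrarily.

**Assumption.** Throughout:

1. $\mu$ gives positive probability to every action, and its state transition matrix $P_\mu$ is irreducible and aperiodic.
2. $n_0\ge c$ and $d:=c(1-\alpha)>1/2$.
3. $(\theta_n)$ is a deterministic real sequence tending to zero.

The inequality $d>1/2$ is the usual condition for harmonic step sizes to give the rate $n^{-1/2}$. By the first assumption, the feasible blocks form an irreducible aperiodic Markov chain, and $N_n(x)/n\to\nu(x)>0$ w.p.1.

Put $\bar\theta_n=\frac1n\sum_{m\le n}\theta_m$. Our criterion is
$$|\bar\theta_n|\text{ is regularly varying, and }\ \sum_{n\ge1}\frac1n e^{-\varepsilon n\bar\theta_n^2}<\infty\ \text{ for every }\varepsilon>0. \tag{C}$$

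**Remark III.1.** Under regular variation, the series condition is equivalent to $\sum_j\exp(-\varepsilon2^j\bar\theta_{2^j}^2)<\infty$ for all $\varepsilon>0$. Hence (C) gives $n\bar\theta_n^2\to\infty$, and the index $-\sigma$ satisfies $0\le\sigma\le1/2$. The sequence $n\bar\theta_n$ has bounded increments and diverges in modulus, so its sign is eventually constant. Replacing $(\theta,\lambda)$ by $(-\theta,-\lambda)$ leaves (2) unchanged, so we may take this sign to be positive.

Define
$$u(s)=\mu_1(s)^TQ^*(s)\mu_2(s),\qquad g=\sum_{i=1}^{k-1}\lambda_i(\alpha P_\mu)^{i-1}u .$$
Thus $u(s)$ is the payoff when the behaviour strategies make one move and optimal play resumes. Under (C), put
$$\gamma=\frac{\alpha c}{c-\sigma}\in[\alpha,1).$$
The **secondary game** has the original transitions, stage payoff $g(s)$ and discount factor $\gamma$, and it restricts the players to $O_1(s)$ and $O_2(s)$. Its value $w$ is the unique solution of
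$$w=g+\gamma\,val^*(Pw). \tag{3}$$
Its optimal pairs at $s$ are the saddle points of $(Pw)(s)$ on $O_1(s)\times O_2(s)$.

## IV. Main Results and Convergence Analysis

### A. The error and its mean path

Put $\Psi_n=Q_n-Q^*$ and $\Delta_n(s)=val[Q_n(s)]-V^*(s)$. Then $\Psi_{n+1}(x)=(1-\beta_n(x))\Psi_n(x)+\beta_n(x)F_n$, where
$$F_n=\xi_n+\alpha\Delta_n(s_n^1)+\theta_n\zeta_n+O(|\theta_n|\,\|\Delta_n\|), \tag{4}$$
$$\xi_n=r(x_n)+\alpha V^*(s_n^1)-Q^*(x_n),\qquad \zeta_n=\sum_{i=1}^{k-1}\lambda_i\alpha^i\big(r(x_n^i)+\alpha V^*(s_n^{i+1})\big).$$
Both $\xi_n$ and $\zeta_n$ are fixed functions of $\omega_n$. Given the history up to $x_n$, their means are $0$ and $\alpha(Pg)(x_n)$.

**Lemma IV.1.** $Q_n\to Q^*$ w.p.1.

*Proof.* Since $\|\Delta_n\|\le\|\Psi_n\|$, the conditional mean of $F_n$ is at most $(\alpha+K|\theta_n|)\|\Psi_n\|+K|\theta_n|$ in modulus, and $|F_n|\le K(1+\|\Psi_n\|)$. Lemma II.2 applies from a deterministic index onward. ∎

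Fix $q$ with $1/2<q<\min\{1,d\}$, so that $\kappa:=\alpha c/(c-q)<1$. Let $\theta(t)=\theta_{\lfloor t\rfloor}$ for $t\ge1$ and $\theta(t)=0$ for $t<1$. Define
$$R=M_d\theta,\qquad D=M_cR,\qquad \eta_0(t)=t^{-1/2}+M_q|R|(t).$$
All three tend to zero, and their derivatives are $O(1/t)$. By (1) and $q<\min\{1,c\}$,
$$M_c\theta=R-\alpha cD,\qquad |D|\le\eta_0,\qquad M_1|R|\le\eta_0. \tag{5}$$

A **scale** is a function $\eta\ge\eta_0$ such that $\eta(t)\to0$ and $t^q\eta(t)$ is nondecreasing. The function $\eta_0$ is a scale. Every scale satisfies $\sum_{m\le n}\eta(m)\le n\eta(n)/(1-q)$ and $\alpha cM_c\eta\le\kappa\eta$. Consequently, for bounded $f\ge0$,
$$f\le\alpha cM_cf+O(\eta)\ \Rightarrow\ f=O(\eta),\qquad f\le\alpha cM_cf+o(\eta)\ \Rightarrow\ f=o(\eta). \tag{6}$$
For the first implication, take the supremum of $f/\eta$ over $(0,T]$. For the second, take the upper limit, noting that a bounded initial interval contributes $O(t^{-c})=o(\eta)$ to $M_cf$. Finally, write
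$$I(\eta,\varepsilon)=\sum_{j\ge0}\exp\big(-\varepsilon2^j\eta(2^j)^2\big).$$

**Lemma IV.2.** Fix a scale $\eta$ and a path on which $N_n(x)/n\to\nu(x)$ for all $x$. Suppose that vectors indexed by a subset of $\mathcal X$ satisfy
$$e_{n+1}(x)=(1-\beta_n(x))e_n(x)+\beta_n(x)f_n(x)+\delta_n(x)/n,$$
with $\|f_n\|\le(\alpha+o(1))\|e_n\|$. If $\sum_{m\le n}\delta_m=O(n\eta(n))$, then $e_n=O(\eta(n))$. The same holds with $o$ in place of $O$.

*Proof.* Fix $x$ and suppress it. We have $\Pi_n:=\prod_{m<n}(1-\beta_m)\sim Cn^{-c}$ for some $C>0$, and
$$e_n=\Pi_ne_1+\Pi_n\sum_{m<n}\frac{\beta_mf_m+\delta_m/m}{\Pi_{m+1}} .$$
Each fixed term is $O(n^{-c})=o(\eta(n))$. The $l$-th visit to $x$ occurs at a time $m\sim l/\nu$, and $\eta(m)\le(n/m)^q\eta(n)$ for $m\le n$. Therefore
$$\Pi_n\sum_{m<n}\frac{\beta_m\eta(m)}{\Pi_{m+1}}\le\Big(\frac c{c-q}+o(1)\Big)\eta(n),\qquad \Pi_n\sum_{m<n}\frac{\eta(m)}{m\Pi_{m+1}}=O(\eta(n)). \tag{7}$$
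Moreover,
$$\Big|\frac1{m\Pi_{m+1}}-\frac1{(m-1)\Pi_m}\Big|\le\frac{\beta_m+1/m}{(m-1)\Pi_{m+1}} .$$
Summation by parts and (7) show that the terms $\delta_m$ contribute $O(\eta(n))$, or $o(\eta(n))$ in the second case.

Let $K_n=\max\{1,\max_{m<n}\|e_m\|/\eta(m)\}$. Then $\|e_n\|/\eta(n)\le(\kappa+o(1))K_n+O(1)$, so $K_n$ is bounded. In the second case, $L=\limsup\|e_n\|/\eta(n)$ is finite and satisfies $L\le\kappa L$. ∎

**Lemma IV.3.** Let $h_n$ be deterministic functions of a block, with stationary mean zero and $\limsup\|h_n\|=H<\infty$. If $\eta$ is a scale with $I(\eta,\varepsilon)<\infty$, then w.p.1
$$\limsup_n\frac{|\sum_{m\le n}h_m(\omega_m)|}{n\eta(n)}\le KH\sqrt\varepsilon,$$
where $K$ depends only on the block chain.

*Proof.* Let $\mathsf P$ be the kernel of the block chain, and put $\hat h_m=\sum_{j\ge0}\mathsf P^jh_{m+j}$. Geometric ergodicity gives $\|\hat h_m\|\le K_1\sup_{l\ge m}\|h_l\|$. Since $h_m=\hat h_m-\mathsf P\hat h_{m+1}$, the sum equals a bounded term plus a martingale. For any $H'>H$, after discarding finitely many terms, its increments are at most $2K_1H'$ in modulus.

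By the maximal Azuma–Hoeffding inequality, the modulus of this martingale exceeds $4K_1H'\sqrt\varepsilon\,2^j\eta(2^j)$ before time $2^{j+1}$ with probability at most $2\exp(-\varepsilon2^j\eta(2^j)^2)$. Apply the Borel–Cantelli lemma and the monotonicity of $t\eta(t)$. ∎

The **mean path** $z(t)\in\mathbb R^{\mathcal X}$ vanishes for $t\le1$ and solves
$$tz'=c\big[\alpha P(val^*z+\theta g)-z\big],\quad\text{equivalently}\quad z=\alpha c\,M_cP(val^*z+\theta g). \tag{8}$$
Thus $\|z\|\le\alpha cM_c\|z\|+\alpha c\|g\|\,|M_c\theta|$. Since $cM_c$ is an averaging operator and $\theta\to0$, the path $z$ is bounded and tends to zero, and $z'=O(1/t)$. Applying $M_1$ to the same inequality and using (5) and (6), we get $M_1\|z\|=O(\eta_0)$. Hence
$$\sum_{m\le n}\|z(m)\|=O(n\eta_0(n)). \tag{9}$$

**Lemma IV.4.** If $\eta$ is a scale and $I(\eta,\varepsilon)<\infty$ for every $\varepsilon>0$, then $\Psi_n=z(n)+o(\eta(n))$ w.p.1.

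*Proof.* At first we use only that $I(\eta,\varepsilon)<\infty$ for *some* $\varepsilon$. Fix $x$, and put $\mathbf 1_n=\mathbf 1\{x_n=x\}$ and $\nu=\nu(x)$. Lemma IV.3, applied to $\mathbf 1_n-\nu$, gives
$$n\beta_n(x)=\frac c\nu\mathbf 1_n\big(1+O(\eta(n))\big). \tag{10}$$
Let $e_n=\Psi_n-z(n)$ and
$$h_n=\alpha(val^*z(n))(s_n^1)+\theta_n\zeta_n-z(n)(x).$$
This is a deterministic function of $\omega_n$ that tends uniformly to zero. By (4) and Lemmas II.1 and IV.1,
$$F_n-z(n)(x)=\xi_n+h_n+f_n+o(\|z(n)\|),\qquad |f_n|\le(\alpha+o(1))\|e_n\| .$$
The stationary mean of $\mathbf 1_nh_n$ is $\nu\bar h_n$, where
$$\bar h_n=\big[\alpha P(val^*z(n)+\theta_ng)-z(n)\big](x).$$
By (8), $z(n+1)(x)-z(n)(x)=c\bar h_n/n+O(n^{-2})$. So $e_n$ obeys the recursion of Lemma IV.2, with
$$\delta_n(x)=n\beta_n(x)\xi_n+\frac c\nu(\mathbf 1_nh_n-\nu\bar h_n)+o\big(\eta(n)+\|z(n)\|\big). \tag{11}$$
The second term has partial sums $o(n\eta(n))$ by Lemma IV.3 with $H=0$. So does the third, by (9). The first term has partial sums $O(n\eta(n))$, by (10) and Lemma IV.3.

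If $I(\eta,\varepsilon)<\infty$ for *every* $\varepsilon$, then Lemma IV.3 improves $O$ to $o$, both in (10) and in the last estimate. Lemma IV.2 completes the proof. ∎

### B. The selected equilibrium

**Theorem IV.5.** Suppose that (C) holds with index $-\sigma$, and that $\bar\theta_n$ is eventually positive. Then, in every game and for every $\mu$, $\lambda$ and $Q_1$,
$$\frac{Q_n-Q^*}{\bar\theta_n}\longrightarrow(1-\sigma)\,\gamma\,Pw\qquad\text{w.p.1},$$
and every limit point of $(\pi_n)$ is an optimal pair of the secondary game.

*Proof.* We have $M_1\theta(t)=\bar\theta_{\lfloor t\rfloor}+O(1/t)$ and $\sqrt n\,\bar\theta_n\to\infty$. By (1) and Lemma II.3,
$$R(t)\sim\frac{1-\sigma}{d-\sigma}\,\bar\theta_{\lfloor t\rfloor},\qquad \eta_0\sim\frac R{q-\sigma},\qquad M_c|R|\sim\frac R{c-\sigma},\qquad M_c\theta\sim\frac{d-\sigma}{c-\sigma}R .$$
Remark III.1 now shows that $I(\eta_0,\varepsilon)<\infty$ for all $\varepsilon$. Hence $\Psi_n=z(n)+o(\eta_0(n))$ by Lemma IV.4.

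Put $\tilde z=(d-\sigma)|R|\,\gamma Pw$. By (3), $val^*\tilde z=(d-\sigma)|R|(w-g)$. Therefore
$$\alpha c\,M_cP(val^*\tilde z+\theta g)=\alpha c\,\frac{d-\sigma}{c-\sigma}R\,Pw+o(R)=\tilde z+o(\eta_0).$$
Subtracting from (8) gives $\|z-\tilde z\|\le\alpha cM_c\|z-\tilde z\|+o(\eta_0)$. By (6), $z=\tilde z+o(\eta_0)$, which is the stated limit. The claim on $\pi_n$ follows from Lemma II.1 with $t_n=\bar\theta_n$. ∎

In particular, the strategies themselves converge whenever the secondary game has a unique optimal pair. Such uniqueness cannot hold in general, since actions may be duplicated. The play, however, is generically unique. Write $\lambda^0=(1,0,\dots,0)$.

**Lemma IV.6.** Fix $\gamma\in(0,1)$ and a game with at most one flat state. For Lebesgue almost every $(\mu,\lambda)$, all optimal pairs of the secondary game induce the same play. The same holds for almost every $\mu$ when $\lambda=\pm\lambda^0$.

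*Proof.* First regard $w\in\mathbb R^S$ as a free variable, and fix $s$. Take the vertices of $O_1(s)$ and $O_2(s)$ as pure actions. The restricted game $(Pw)(s)$ becomes a matrix game $G(w)=\sum_jw(j)G_j$, in which $y_1^TG_jy_2$ is the probability of moving to $j$.

Extreme optimal strategies are basic solutions of the linear program of this game (compare [19]). By Cramer's rule, they are values of finitely many rational maps $y_1^l(w)$ and $y_2^m(w)$. Let $\mathcal D_{lm}$ be the set on which $y_1^l$ and $y_2^m$ are defined and form an optimal pair. It is described by finitely many polynomial sign conditions, so its boundary is null.

Let $w$ be interior to $\mathcal D_{lm}$. Near $w$ we have $val[G(w')]=y_1^l(w')^TG(w')y_2^m(w')$. The map $w'\mapsto y_1^l(w')^TG(w)y_2^m(w)$ has a local maximum at $w$, and the corresponding map for player 2 has a local minimum. Their derivatives vanish, so
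$$\frac{\partial\,val[G(w)]}{\partial w(j)}=y_1^l(w)^TG_j\,y_2^m(w).$$
The left side does not depend on $l$ or $m$. Off the boundaries, all extreme optimal pairs therefore have the same transition law. By bilinearity, so do all optimal pairs.

It follows that the set $\mathcal E$ of those $w$ for which the transition law is non-unique at some state is null. This set is invariant under addition of constants. The map $T(w)=w-\gamma\,val^*(Pw)$ is Lipschitz and satisfies $T(w+t\mathbf 1)=T(w)+(1-\gamma)t\mathbf 1$. Hence $T(\mathcal E)$ is also null and invariant under addition of constants. By (3), it is the set of exceptional vectors $g$.

Let $s_0$ be the flat state if there is one, and any state otherwise. By Fubini's theorem, the image of $T(\mathcal E)$ under $g\mapsto(g(s)-g(s_0))_{s\ne s_0}$ is null. The map
$$(\mu,\lambda)\mapsto(g(s)-g(s_0))_{s\ne s_0}$$
is polynomial. At $\lambda=\pm\lambda^0$ we have $g=\pm u$. Each $u(s)$ depends on $\mu(s)$ alone, and it is nonconstant for $s\ne s_0$. So the derivative in $\mu$ has rank $|S|-1$ somewhere, and hence almost everywhere. Preimages of null sets are thus null, both in $(\mu,\lambda)$ and on the slices $\lambda=\pm\lambda^0$.

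Finally, a pair $\pi$ with values in $O_1(s)\times O_2(s)$ has expected rewards $V^*-\alpha P_\pi V^*$, so its transition matrix determines its play. ∎

### C. The exact criterion

We use two test games. In both, player 2 has one action, player 1 has actions 1 and 2, and state $0$ is the only flat state.

**Game $\mathcal G_1$** has states $0,+,-,\circ$. Put $v_\pm=\pm1$ and $v_\circ=0$.

- At $0$, action 1 leads to $+$ or $-$ with equal probabilities, and action 2 leads to $\circ$. Both rewards are zero.
- At $s\ne0$, action 1 stays at $s$ with reward $(1-\alpha)v_s$, and action 2 leads to $0$ with reward $v_s-1$.

Here $V^*(0)=0$ and $V^*(s)=v_s$ for $s\neq0$.

**Game $\mathcal G_2$** has states $0,1,2,3$.

- At $0$, action $i$ leads to state $i$ with reward zero.
- At $s\ne0$, action 1 has reward zero and moves $1\to3$, $2\to2$, $3\to3$. Action 2 leads to $0$ with reward $-1$.

Here $V^*=0$. In both games, action 1 is the only optimal action at $s\ne0$. The play diverges whenever
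$$\Gamma_n=Q_n(0,1)-Q_n(0,2)$$
takes each sign infinitely often.

**Theorem IV.7.** Let $(\theta_n)$ be any real sequence tending to zero.

(i) Suppose that (C) holds. In every game with at most one flat state, for almost every $(\mu,\lambda)$, the play of $\pi_n$ converges w.p.1 to the optimal play of the secondary game. This also holds for $\lambda=\lambda^0$ and almost every $\mu$.

(ii) Suppose that (C) fails. In $\mathcal G_1$ or in $\mathcal G_2$ there is an open set of parameters $(\mu,\lambda)$, meeting $\{\lambda=\lambda^0\}$, on which the play diverges w.p.1.

Both statements hold for every $Q_1$ and every rule for resolving ties.

*Proof.* Part (i) follows from Remark III.1, Theorem IV.5, Lemma IV.6 and compactness. For part (ii), suppose that neither game has such an open set. We deduce (C) in three steps.

**Step 1: $I(\eta_0,\varepsilon)<\infty$ for every $\varepsilon>0$.**

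Suppose that $I(\eta_0,\varepsilon)=\infty$ for some $\varepsilon$. Let $b_j$ be the terms of this series, and put
$$\Sigma(t)=1+\sum_{2^j\le t}b_j,\qquad \eta(t)^2=\eta_0(t)^2+\frac{\log\Sigma(t)}{\varepsilon t}.$$
Then $\eta$ is a scale. The Abel–Dini theorem gives $\sum_jb_j/\Sigma(2^j)=\infty$ and $\sum_jb_j/\Sigma(2^j)^2<\infty$. Since $b_j\le1$,
$$I(\eta,\varepsilon)=\infty,\qquad I(\eta,2\varepsilon)<\infty. \tag{12}$$

Run MMQL on $\mathcal G_1$. The noise $\xi_n$ vanishes unless $x_n=x^*:=(0,1)$. Its value at the $l$-th update of $x^*$ is $\alpha\epsilon_l$, where the $\epsilon_l$ are independent fair signs. Define
$$Y_1=0,\qquad Y_{n+1}=(1-\beta_n(x^*))Y_n+\beta_n(x^*)\xi_n .$$
By (12), the first part of the proof of Lemma IV.4 applies. Its bound on the first term of (11), together with Lemma IV.2, gives $Y_n=O(\eta(n))$.

Now repeat that proof on the five optimal state-action pairs, with $e_n=\Psi_n-z(n)-Y_n\mathbf 1_{x^*}$. For large $n$, the vector $\Delta_n$ depends only on these five entries. Subtracting $Y_n$ removes the first term of (11). None of the five pairs leads to state $0$, so $Y_n$ enters (4) only through the last term, where it contributes $O(|\theta_nY_n|)=o(\eta(n))$. Lemma IV.2 therefore gives $e_n=o(\eta(n))$.

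Solving (8) gives $z(s,1)=\alpha c\,g(s)R$ for $s\ne0$, and
$$z(0,1)=\tfrac12\big(z(+,1)+z(-,1)\big),\qquad z(0,2)=z(\circ,1).$$
With $\ell(g)=\frac12(g(+)+g(-))-g(\circ)$, we obtain
$$\Gamma_n=Y_n+\alpha c\,\ell(g)R(n)+o(\eta(n)). \tag{13}$$
For the uniform behaviour policy, $\ell(u)=0$ and $\ell(P_\mu f)=\ell(f)/2$ for all $f$. Hence $\ell(g)=0$ for that policy.

Choose $i$ such that $\nu(x^*)>2^{-i}$ for all $\mu$ near the uniform policy, and put $H_N=2^iN\eta(2^iN)$. Let $U_N$ be the sum of $Y_n$ over the first $N$ times $n$ with $x_n=x^*$. For large $N$, these times are at most $2^iN$. By (5) and $R'=O(1/t)$, we have $\sum_{m\le n}|R(m)|\le(1+o(1))n\eta(n)$. Thus, by (13), the sum of $\Gamma_n$ over the same times differs from $U_N$ by at most
$$\big(\alpha c|\ell(g)|+o(1)\big)H_N. \tag{14}$$

We can write $U_N=\sum_{l<N}a_{l,N}\epsilon_l$, where
$$a_{l,N}=\frac{\alpha c}{l+n_0}\sum_{m=l}^{N-1}\ \prod_{j=l+1}^m\Big(1-\frac c{j+n_0}\Big).$$
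In particular, the law of $(U_N)$ does not depend on $(\mu,\lambda)$. For fixed $l$ we have $a_{l,N}=o(\sqrt N)=o(H_N)$, because $c>1/2$. By Kolmogorov's zero-one law and symmetry, there is a constant $L\in[0,\infty]$ such that w.p.1
$$\limsup U_N/H_N=L,\qquad \liminf U_N/H_N=-L .$$

We claim that $L>0$. For large $N=2^j$, the coefficients with $N/2<l\le3N/4$ are bounded below by a positive constant. Also $H_N=o(N)$. Conditioning on all other signs and using Lemma II.4, we get, for each $\delta>0$ and all large $j$,
$$\Pr\big(|U_N|>\delta H_N\mid\epsilon_1,\dots,\epsilon_{N/2}\big)\ge c_1\exp\big(-K\delta^2\,2^{i+j}\eta(2^{i+j})^2\big),$$
where $K$ does not depend on $j$ or $\delta$. If $K\delta^2\le\varepsilon$, these bounds have an infinite sum by (12). The conditional Borel–Cantelli lemma gives $L\ge\delta$.

On a neighbourhood of the uniform policy and $\lambda^0$, we have $\alpha c|\ell(g)|<L$. There (14) shows that $\Gamma_n$ takes each sign infinitely often w.p.1. This contradicts our supposition.

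**Step 2: a sign condition.**

By Step 1, Lemma IV.4 applies with $\eta=\eta_0$. In $\mathcal G_2$, equation (8) gives
$$z(0,2)=z(2,1)=\alpha c\,g(2)R,\qquad z(1,1)=z(3,1)=\alpha c\,g(3)R,$$
$$z(0,1)=z(3,1)+\alpha c\,(g(1)-g(3))M_c\theta .$$
By (5), whenever $g(1)\ne g(2)$,
$$\Gamma_n=\alpha c\,(g(1)-g(2))\,(R-\rho D)(n)+o(\eta_0(n)),\qquad \rho=\alpha c\,\frac{g(1)-g(3)}{g(1)-g(2)} . \tag{15}$$
At $\lambda=\lambda^0$ we have $g(s)=-\mu_1(2|s)$ for $s\ne0$. So $\rho$ takes every real value as $\mu$ varies.

Put $\phi=R/\eta_0$ and $\psi=D/\eta_0$, and define
$$J_+=\{\rho:\liminf_{t\to\infty}(\phi-\rho\psi)\ge0\},\qquad J_-=\{\rho:\limsup_{t\to\infty}(\phi-\rho\psi)\le0\}.$$
These sets are closed, since $|\psi|\le1$. Restricting $t$ to integers does not change them, since $R'$, $D'$ and $\eta_0'$ are $O(1/t)=o(\eta_0)$.

If $\rho\notin J_+\cup J_-$, then (15) takes each sign infinitely often w.p.1. The parameters giving such a $\rho$ would form an open set meeting $\{\lambda=\lambda^0\}$. Therefore $J_+\cup J_-=\mathbb R$.

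**Step 3: regular variation.**

Use the time $\tau=\log t$, with a dot denoting $d/d\tau$. Step 1 and the monotonicity of $t\eta_0(t)$ give $\sqrt t\,\eta_0(t)\to\infty$. Hence (1) yields
$$\dot\eta_0/\eta_0=|\phi|-q+o(1),\qquad \dot\psi=\phi-\psi|\phi|-(c-q)\psi+o(1). \tag{16}$$
Since $\eta_0\ge t^{-1/2}$, the first equation implies
$$\int_0^T|\phi|\,d\tau\ge\big(q-\tfrac12-o(1)\big)T . \tag{17}$$

We first exclude $J_+=\mathbb R$. In that case, $\phi\ge\rho|\psi|-o(1)$ for every $\rho>0$, and so $|\phi|=\phi+o(1)$. Taking $\rho=4(c-q)$ in (16) gives
$$\dot\psi\ge\tfrac14|\phi|-o(1)\qquad\text{whenever }\psi\le\tfrac12 .$$
By (17) and the boundedness of $\psi$, we have $\psi>1/2$ at arbitrarily large times. At any late time with $\psi=1/2$, we have $\phi\ge\rho/2-o(1)$ and hence $\dot\psi>0$. So $\psi>1/2$ eventually. As $\rho$ is arbitrary, $\phi\to\infty$, and (16) makes $\eta_0$ unbounded. This is a contradiction. The case $J_-=\mathbb R$ is excluded in the same way, after changing the signs of $\phi$ and $\psi$.

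The closed sets $J_+$ and $J_-$ are therefore nonempty. They cover $\mathbb R$, so they share a point $\rho$. Then $\phi=\rho\psi+o(1)$, and
$$\dot\psi=f(\psi)+o(1),\qquad f(y)=(\rho-c+q)y-|\rho|\,y|y| .$$
The function $f$ has at most three zeros. At large times, a level where $f\ne0$ can be crossed in only one direction. Hence the bounded function $\psi$ converges, and $\phi$ converges to some $\phi_*$. By (17), $\phi_*\ne0$.

By (16), $\eta_0$ is regularly varying of index $-\sigma=|\phi_*|-q$. Since $t^{-1/2}\le\eta_0\to0$, we have $0\le\sigma\le1/2$. Now $R\sim\phi_*\eta_0$, so (1) and Lemma II.3 give
$$\bar\theta_n\sim M_1\theta(n)\sim\frac{d-\sigma}{1-\sigma}\,\phi_*\,\eta_0(n).$$
Thus $|\bar\theta_n|$ is regularly varying, and Step 1 gives the series condition. This proves (C). ∎

## V. Examples

The following statements are exact consequences of Section IV. Take $k=2$ and $\lambda_1=1$.

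### A. Weights that pass or fail the criterion

Only large $n$ matters in the table.

| Weight $\theta_n$ | (C) | Reason |
|---|---|---|
| $0$ (minimax Q-learning [2]) | fails | the series diverges |
| $80/(n+80)$ (used in [14]) | fails | the series diverges |
| $\sqrt{\log\log n/n}$ | fails | the series diverges for small $\varepsilon$ |
| $\sqrt{\log n/n}$ | holds | $\sigma=1/2$ |
| $n^{-\sigma}$ with $0<\sigma<1/2$ | holds | $\bar\theta_n\sim n^{-\sigma}/(1-\sigma)$ |
| $1/\log n$ | holds | $\sigma=0$ |
| $n^{-1/4}+(-1)^n/\log n$ | holds | the alternating part averages out |
| $\frac13n^{-1/4}\big(2+\sin(\frac14\log n)\big)$ | fails | $\bar\theta_n$ is not regularly varying |

The last sequence is positive and decreasing, satisfies the conditions of [14], and lies far above the noise level. Nevertheless, it makes the play in $\mathcal G_2$ oscillate forever on an open set of behaviour policies.

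### B. The decay exponent changes the equilibrium

In $\mathcal G_2$, let $m_s=\mu_1(2|s)$ be the probability that the behaviour policy makes a mistake at $s\neq0$. Equation (3) gives
$$w(1)=-m_1-\frac{\gamma m_3}{1-\gamma},\qquad w(2)=-\frac{m_2}{1-\gamma}.$$
Among two optimal routes, MMQL thus selects the one with the smaller $\gamma$-discounted sum of mistake probabilities.

Take $\alpha=1/2$, $c=2$, $(m_1,m_2,m_3)=(0.6,0.3,0.1)$ and $\theta_n=n^{-\sigma}$. Then $\gamma=1/(2-\sigma)$. At state $0$, the algorithm eventually always chooses action 2 if $0<\sigma<1/3$, and action 1 if $1/3<\sigma<1/2$. The limiting Q-values are the same in both cases.

### C. The hypothesis on flat states

Suppose that two states have identical rewards and transitions, independent of the actions. They are flat, and they have the same values of $g$ and $w$ for every behaviour policy. A choice between them remains tied in the secondary game. Hence Lemma IV.6 does not extend to games with two flat states, although Theorem IV.5 still applies.

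## VI. Conclusion

The vanishing weights of MMQL select an equilibrium, which is determined by the behaviour policy, the look-ahead coefficients and the ratio $\sigma/c$. Condition (C) describes exactly the null sequences for which the play converges generically in all games with at most one flat state. The analysis assumes stationary behaviour policies, proportional look-ahead weights, and visit-count harmonic step sizes with $c(1-\alpha)>1/2$. Other step sizes and adaptive behaviour policies are not covered.

## References

[1] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[2] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," in *Proc. ICML*, 1994.

[3] M. L. Littman and C. Szepesvári, "A generalized reinforcement-learning model: Convergence and applications," in *Proc. ICML*, 1996.

[4] M. Bowling and M. Veloso, "Multiagent learning using a variable learning rate," *Artificial Intelligence*, vol. 136, 2002.

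[5] X. Liu, "Sharp Gaussian approximation for Q-learning," arXiv:2611.19850, 2026.

[6] S. Wang, "Understanding the asymptotic transience of Q-learning via distributional expansion," arXiv:2611.14926, 2026.

[7] Y. Zhang, D. Huo, Y. Chen and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," arXiv:2404.06023, 2024.

[8] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[9] S. Leonardos, G. Piliouras and K. Spendlove, "Exploration-exploitation in multi-agent competition: Convergence with bounded rationality," arXiv:2106.12928, 2021.

[10] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma and N. Li, "Equilibrium selection for multi-agent reinforcement learning: A unified framework," arXiv:2406.08844, 2024.

[11] A. F. Veinott, "Discrete dynamic programming with sensitive discount optimality criteria," *Ann. Math. Statist.*, vol. 40, 1969.

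[12] R. Selten, "Reexamination of the perfectness concept for equilibrium points in extensive games," *Int. J. Game Theory*, vol. 4, 1975.

[13] V. Antony Vijesh and Shreyas S R, "Two-step Q-learning," arXiv:2407.02369, 2024.

[14] Shreyas S R and A. Vijesh, "A multi-step minimax Q-learning algorithm for two-player zero-sum Markov games," arXiv:2407.04240, 2024.

[15] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[16] H. D. Mills, "Marginal values of matrix games and linear programs," in *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[17] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, 2000.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] L. S. Shapley and R. N. Snow, "Basic solutions of discrete games," in *Contributions to the Theory of Games I*. Princeton University Press, 1950.
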